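# Recursive Bernstein regression estimators: limit laws and exact memory thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fixed point of $[0,1]$, the non-recursive Bernstein regression estimator is asymptotically normal at the rate $N_n^{-1/2}$, where $N_n$ is the effective sample size. We determine how closely a recursive estimator with $W_n$ memory states can follow it. We assume independent, identically distributed data, local smoothness, a third-moment condition, positive design density and conditional variance at the point, and a bias of order at most $N_n^{-1/2}$. Let $q\ge1$ be an integer and let $N_n^{(q+1)/2}\ll W_n\ll N_n^{(q+2)/2}$. Then the infimum of the asymptotic relative mean squared difference between the two estimators, averaged over an unknown level of the regression function, equals $\sum_{j>q}\lambda_j$. The $\lambda_j$ are the eigenvalues of an explicit kernel. The lower bound covers nonlinear and randomized update rules. The estimators that approach it are asymptotically normal, with the bias of the non-recursive estimator and a smaller variance. They need no stepsize condition involving the design density.

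*2020 Mathematics Subject Classification.* 62G08, 62L20, 68W27.

*Key words and phrases.* Bernstein polynomial; Recursive regression; Finite memory; Martingale inequality.

## 1. Introduction

A recursive estimator replaces the sample by a short summary, revised after each observation. It is natural to ask how much of the non-recursive estimator such a summary can preserve.

Consider independent copies $(X_i,Y_i)$ of a pair $(X,Y)$, where $X$ has a density $f$ on $[0,1]$, and let $r(x)=\mathbb E[Y|X=x]$. Bernstein polynomials were used for density estimation by Vitale [18] and for regression by Tenbusch [16]. Slaoui and Jmaei [15] studied a non-recursive Bernstein estimator $\widehat r_n$ and a recursive one built on the scheme of Révész [14]. Their main results, Theorems 3.1, 4.1 and 4.2, give the limit laws of both. The recursive estimator needs a stepsize condition involving the unknown $f(x)$. Even when optimally tuned, its asymptotic mean squared error is about 6% above that of $\widehat r_n$ inside the interval and 8% above at the edges, where the rate is $n^{-1/3}$.

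For kernel estimators, the stepsize condition can be removed by averaging (Mokkadem et al. [11]). The boundary rate can be restored by boundary kernels (Gasser and Müller [5]) or local polynomials, which have a sequential version (Gu and Lafferty [7]). The remaining loss was studied by Hall and Patil [8] and by Yang and Yao [20], who bound the relative efficiency of an algorithm that stores several candidate bandwidths. Quan and Lin [13] obtain the order of the memory needed for optimal rates. They leave open how much memory a one-pass counterpart of a given estimator needs for a given relative efficiency.

The closest lower bounds for unrestricted algorithms concern sums of random bits. Braverman, Garg and Woodruff [2] show that approximating several such sums costs a constant times $\log n$ bits for each. Braverman, Garg and Zamir [3] and Feng and Meng [4] study a single sum in more detail. Bounds with an unspecified constant in front of $\log n$ do not determine the accuracy available from a given memory.

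We determine this accuracy for the Bernstein estimator, measuring it by the asymptotic mean squared difference from $\widehat r_n$.

- With slightly more than $\frac{q+1}2\log_2N_n$ bits, we construct a recursive estimator that is jointly asymptotically normal with $\widehat r_n$. It has the same bias and a smaller variance. The relative variance of the difference is arbitrarily close to an explicit number $\mathcal E_q$ (Theorem 4.1).
- With slightly fewer than $\frac{q+2}2\log_2N_n$ bits, no algorithm goes below $\mathcal E_q$ when the level of $r$ is unknown (Theorem 4.2).

In both statements, "slightly" means any number of bits tending to infinity. The optimal accuracy is therefore a step function of the memory. To our knowledge, neither the positions nor the heights of the steps were known. The lower bound rests on a martingale inequality modelled on the estimates of Krylov [9] and Tso [17]; see Kuo and Trudinger [10] for related discrete maximum principles.

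Section 2 gives the assumptions and Section 3 recalls the non-recursive estimator. Section 4 contains the algorithm and the main results, and Section 5 draws some consequences. Section 6 concludes. The proofs are in the Appendix.

## 2. Assumptions and Notations

**Definition 2.1.** A *recursive estimator with $(W_n)$ states* has the form
$$s_n=\Psi_n(s_{n-1},X_n,Y_n,U_n)\in\{1,\dots,W_n\},\qquad r_n=O_n(s_n).$$
Here $s_0$ is fixed, the maps $\Psi_n$ and $O_n$ are measurable, and the $U_n$ are independent uniform variables, independent of the data.

Thus $\log_2W_n$ bits are kept between observations. The index $n$ and the computation within a step are free.

Fix $x\in[0,1)$. The point $x=1$ follows by reflection.

- **If $0<x<1$**, put $d=2$, $h_n=\sqrt{x(1-x)/m_n}$, $b=a/2$, $\mathbb I=\mathbb R$ and $P=1$. Let $K$ be the standard normal density.
- **If $x=0$**, fix an integer $d\ge1$ and put $h_n=1/m_n$, $b=a$ and $\mathbb I=[0,\infty)$. Let $P$ be the polynomial of degree less than $d$ with $\int_0^1v^lP(v)\,dv=\mathbb 1_{\{l=0\}}$ for $0\le l<d$. Let $K=P\mathbb 1_{(0,1]}$.

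The order $m_n$ and its index $a$ are specified in (A1). With $\sigma^2(u)=\operatorname{Var}[Y|X=u]$, we assume the following.

- **(A1)** The positive integers $m_n$ vary regularly with index $a>0$. Moreover, $b<1$ and $nh_n^{2d+1}\to c\in[0,\infty)$.
- **(A2)** The functions $f$ and $\sigma^2$ are continuous and positive at $x$, and $f(u)\,\mathbb E[1+|Y|^3\,|X=u]$ is bounded.
- **(A3)** The function $H=(r-r(x))f$ satisfies $H(x+y)=\sum_{l=1}^dH_ly^l+o(|y|^d)$ as $y\to0$ in $\mathbb I$.

Assumption (A1) describes the regime with a Gaussian limit. It implies that $h_n/h_{\lfloor zn\rfloor}\to z^b$, locally uniformly in $z>0$. Assumption (A2) follows from assumption (A3)(ii) of [15] when $f(x)\sigma^2(x)>0$. Assumption (A3) holds if $r$ and $f$ are $d$ times differentiable at $x$.

Norms of functions of $v$ are taken in $L^2(\mathbb I)$, and $\iint$ denotes integration over $(z,v)\in(0,1]\times\mathbb I$. We write
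$$N_n=nh_n,\qquad v_{n,i}=\frac{X_i-x}{h_n},\qquad \varepsilon_i=Y_i-r(X_i),\qquad V=\frac{\sigma^2(x)\|K\|^2}{f(x)},\qquad \mu=\frac{\sqrt c\,\beta}{f(x)},$$
where $\beta=H_2+\frac{1/2-x}{x(1-x)}H_1$ if $0<x<1$, and $\beta=H_d\int v^dK$ if $x=0$.

The unit vectors $\kappa_z(v)=z^{-b/2}K(z^{-b}v)/\|K\|$ have inner products
$$\rho(z,z')=\begin{cases}\left(\dfrac{2z^bz'^b}{z^{2b}+z'^{2b}}\right)^{1/2}&\text{if }0<x<1,\\[2mm] \left(\dfrac{z\wedge z'}{z\vee z'}\right)^{b/2}&\text{if }x=0.\end{cases}$$
The second formula follows from $\int_0^1P(v)P(tv)\,dv=P(0)$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the operator on $L^2(0,1)$ with kernel $\rho$. They sum to one. By the singular value decomposition,
$$\mathcal E_q:=\sum_{j>q}\lambda_j=\min_{F\subset L^2(\mathbb I),\ \dim F\le q}\ \int_0^1\operatorname{dist}^2(\kappa_z,F)\,dz.\tag{1}$$

## 3. Estimators based on the Bernstein polynomials

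Put
$$Z_m(u)=m\sum_{k=0}^{m-1}\mathbb 1_{\{k/m<u\le (k+1)/m\}}\binom{m-1}kx^k(1-x)^{m-1-k}$$
and $K_n(v)=h_nZ_{m_n}(x+h_nv)P(v)$. The non-recursive estimator of $r(x)$ is
$$\widehat r_n=\frac{\sum_{i\le n}K_n(v_{n,i})Y_i}{\sum_{i\le n}K_n(v_{n,i})}.$$
A ratio with zero denominator is set to zero. For $0<x<1$, and for $x=0$ with $d=1$, this is estimator (1) of [15]. For $x=0$ and $d\ge2$ it is a boundary-corrected version in the manner of [5].

The next proposition restates the Gaussian part of Theorem 3.1 of [15], with this correction and in the form needed below.

**Proposition 3.1.** *Under (A1)–(A3),*
$$\sqrt{N_n}\,(\widehat r_n-r(x))=\mu+\frac1{f(x)\sqrt{N_n}}\sum_{i\le n}K(v_{n,i})\varepsilon_i+o_{\mathbb P}(1)\xrightarrow{\mathcal D}\mathcal N(\mu,V).$$

## 4. Recursive estimator

The algorithm holds $q$ running sums at high precision and keeps their past values at low precision.

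Let $[y]_\delta$ be the unbiased random rounding of $y$ to a neighbouring point of $\delta\mathbb Z$, a device related to the counters of Morris [12]. It satisfies
$$\mathbb E[y]_\delta=y,\qquad \mathbb E\big|[y]_\delta\big|=|y|,\qquad \operatorname{Var}[y]_\delta\le\delta|y|.\tag{2}$$

Fix $q\ge1$. We use the following ingredients, which are chosen in Appendix A.2 and do not depend on the law of $(X,Y)$:

- continuous functions $g_1,\dots,g_q$ on $[0,1]$ that vanish on some $[0,z_0]$, with $0<z_0\le1/4$;
- continuous, compactly supported functions $\phi_1,\dots,\phi_q$ on $\mathbb I$, and a constant $\alpha$;
- a nondecreasing integer sequence $L(n)\ge2$ that tends slowly to infinity.

From a time $t_0$ on, the observations are divided into epochs. The epoch that begins after observation $t$ has length $\lceil t/L\rceil$. Within it, we write $L=L(t)$, $h=h_t$ and $N=N_t$, and perform four steps.

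1. **Start.** With probability $L^{-2}$, and always in the first epoch, erase the memory and put $J=[-L,L]$. We call this a cold start. Otherwise, let $J$ be the set of points of $[-L,L]$ within $L^7N^{-1/2}$ of the preceding pilot. Enlarge $J$ to the smallest interval with endpoints in $N^{-1}\mathbb Z$.

2. **Pilot.** Starting from $y_0=\min J$, run for $k\le\lceil t/L^2\rceil$ a rounded and projected form of the recursion of [15]:
$$y_k=\operatorname{proj}_J\left(y_{k-1}+\Big[\frac L{kh}K_t(v_{t,t+k})(Y_{t+k}-y_{k-1})\Big]_{1/N}\right).$$
The pilot $\vartheta_t$ is a point of $N^{-1/2}\mathbb Z\cap[-L,L]$ nearest to the last iterate.

3. **Sums.** Over the rest of the epoch, accumulate for $1\le l\le q$
$$A_{t,l}=\sum_i\big[\phi_l(v_{t,i}-\alpha h)(Y_i-\vartheta_t)\big]_{L^{-4}},\qquad B_{t,l}=\sum_i\big[\phi_l(v_{t,i}-\alpha h)\big]_{NL^{-16}}.$$
Skip any increment that would make $|A_{t,l}|>L^8\sqrt N$ or $|B_{t,l}|>L^2N$.

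4. **Record.** Round each $A_{t,l}$ to a nearest multiple of $L^{-2}\sqrt N$. Record these numbers together with the $B_{t,l}$ and $\vartheta_t$.

At time $n$, only records with $t\ge z_0n$ are kept. Summing over them, we define
$$r_n=\frac{\sum_t\sum_lg_l(t/n)\,(A_{t,l}+\vartheta_tB_{t,l})}{\sum_t\sum_lg_l(t/n)\,B_{t,l}}.\tag{3}$$

**Theorem 4.1 (Weak pointwise convergence rate).** *Assume (A1)–(A3). Let $q\ge1$, let $0<\eta<\mathcal E_q$, and suppose that $W_n/N_n^{(q+1)/2}\to\infty$. The ingredients can be chosen so that (3) is a recursive estimator with $(W_n)$ states and*
$$\sqrt{N_n}\,(r_n-r(x))\xrightarrow{\mathcal D}\mathcal N(\mu,\upsilon V),\qquad \sqrt{N_n}\,(r_n-\widehat r_n)\xrightarrow{\mathcal D}\mathcal N(0,eV).$$
*The convergence is joint and the joint limit is Gaussian. The constants do not depend on the law of $(X,Y)$, and they satisfy*
$$|\upsilon-(1-\mathcal E_q)|<\eta,\qquad |e-\mathcal E_q|<\eta.$$
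*In particular, $\upsilon<1$.*

For the converse, let $\mathbb P_\theta$ be the law of the data when every $Y_i$ is replaced by $Y_i+\theta$. Define the *discrepancy* of an estimator by
$$D(r_\cdot)=\lim_{A\to\infty}\limsup_{n\to\infty}\int_0^1\mathbb E_\theta\Big[A\wedge\frac{N_n}V(r_n-\widehat r_n)^2\Big]\,d\theta.$$

**Theorem 4.2 (Lower bound).** *Assume (A1)–(A3). Let $q\ge0$ and $W_n=o(N_n^{(q+2)/2})$. Every recursive estimator with $(W_n)$ states satisfies $D(r_\cdot)\ge\mathcal E_q$. This holds even if the estimator is designed with knowledge of the whole model except $\theta$.*

Theorem 4.1 applies under each $\mathbb P_\theta$, so its estimator has discrepancy $e$ by dominated convergence. The two theorems therefore give the exact optimum.

**Corollary 4.1.** *Assume (A1)–(A3), and let $q\ge1$. If $W_n/N_n^{(q+1)/2}\to\infty$ and $W_n/N_n^{(q+2)/2}\to0$, then*
$$\inf D(r_\cdot)=\sum_{j>q}\lambda_j,$$
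*where the infimum is over all recursive estimators with $(W_n)$ states.*

### 4.1. Within the interval $[0,1]$

**Proposition 4.1.** *For $0<x<1$, every $\mathcal E_q$ is positive, and*
$$\log\mathcal E_q=-\pi\sqrt{2q/a}+O(\log q)\qquad(q\to\infty).$$

Eigenvalue asymptotics of this type go back to Widom's work on Hankel matrices [19]. We give a direct proof.

### 4.2. The edges of the interval $[0,1]$

**Proposition 4.2.** *Let $x\in\{0,1\}$, and let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_{a-1}$. For every $d$,*
$$\mathcal E_q=4a\sum_{k>q}j_k^{-2},\qquad\text{and}\qquad \mathcal E_q\sim\frac{4a}{\pi^2q}\quad(q\to\infty).$$

## 5. Applications

### 5.1. Comparison with the Robbins–Monro estimator

Suppose that $\beta\ne0$, and take $d=1$ at the edges. The optimized mean squared errors in Sections 4.1 and 4.2 of [15] are smallest for the stepsize $1/(nf(x))$. Their ratios to the optimized error of $\widehat r_n$ are then
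$$2^{-4/5}(5/3)^{6/5}\approx1.06\ \text{ inside},\qquad 2^{-2/3}(3/2)^{4/3}\approx1.08\ \text{ at the edges}.$$
For (3), at the order that is optimal for $\widehat r_n$, the second moments of the limit laws have ratio $(\mu^2+\upsilon V)/(\mu^2+V)<1$. If $r$ and $f$ are twice differentiable at an edge, the choice $d=2$ and $m_n\sim n^{1/5}$ gives the rate $n^{-2/5}$ there.

Inside the interval, with $m_n\sim n^{2/5}$, the steps occur at $\frac25(q+1)\log_2n$ bits. The optimal discrepancy after step $q$ is $\exp(-\pi\sqrt{5q}+O(\log q))$.

At an edge, with $d=1$ and $m_n\sim n^{1/3}$, the first steps occur at $\frac23\log_2n$, $\log_2n$ and $\frac43\log_2n$ bits. The optimal discrepancies after them are approximately $0.137$, $0.069$ and $0.046$.

### 5.2. Local efficiency

**Corollary 5.1.** *Under the hypotheses of Theorem 4.2, suppose that $\sqrt{N_n}\,(\widehat r_n-r(x)-\theta,\ r_n-r(x)-\theta)$ has the same Gaussian limit, with positive variances, under every $\mathbb P_\theta$. Then the squared correlation of the limit is at most $\lambda_1+\dots+\lambda_q$.*

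The estimators of Theorem 4.1 approach this value as $\eta\to0$.

To interpret it, let the errors be Gaussian and independent of $X$, and consider the alternatives $r+uN_n^{-1/2}K((\cdot-x)/h_n)$. The log-likelihood ratio is asymptotically an affine function of the sum in Proposition 3.1. By Le Cam's third lemma, the squared correlation is then the Pitman efficiency of $r_n$ relative to $\widehat r_n$ for detecting this bump. In particular, the inequality $\upsilon<1$ concerns a fixed $r$ and is not a minimax claim.

## 6. Conclusion

Between consecutive powers $N_n^{k/2}$, $k\ge2$, of the number of states, the best accuracy with which a recursion can follow the Bernstein estimator is constant and explicit. It is approached by asymptotically normal estimators whose construction does not involve the design density.

The results are pointwise and asymptotic, and the algorithm has not been tuned for small samples. We do not treat orders for which the bias dominates, and we do not find the optimum at the thresholds $W_n\asymp N_n^{k/2}$.

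## Appendix A. Proofs

The letter $C$ denotes constants that do not depend on $n$ or on the epoch. We extend $f$ and $H$ by zero outside $[0,1]$.

**Lemma A.1.** *Let $G_n(z,v)$ be constant in $z$ on each interval $((i-1)/n,i/n]$. Suppose that $|G_n|\le Ce^{-|v|}$ and that $G_n\to G$ in measure. Write $G_{n,i}=G_n(i/n,v_{n,i})$. Then:*

1. *$N_n^{-1}\sum_iG_{n,i}\to f(x)\iint G$ in probability;*
2. *$N_n^{-1/2}\sum_iG_{n,i}\varepsilon_i\xrightarrow{\mathcal D}\mathcal N\big(0,f(x)\sigma^2(x)\iint G^2\big)$, and the variances converge;*
3. *the variance of $N_n^{-1/2}\sum_iG_{n,i}(r(X_i)-r(x))$ tends to zero.*

*Proof.* The first sum has mean $\iint G_n\,f(x+h_nv)$ and variance $O(N_n^{-1})$. The second has variance $\iint G_n^2\,(f\sigma^2)(x+h_nv)$, and the third absolute moments of its terms add up to $O(N_n^{-1/2})$. The variance of the third is at most $\iint G_n^2\,((r-r(x))^2f)(x+h_nv)$, and $r$ is continuous at $x$ by (A2) and (A3). Apply dominated convergence and Lyapunov's theorem. ∎

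### A.1. Proof of Proposition 3.1

At the edge, $K_n=K$. Inside the interval, $K_n\to K$ pointwise by the de Moivre–Laplace theorem.

To dominate $K_n$ inside the interval, split a binomial variable into two independent halves. If the total deviates from its mean by $y$, then one half deviates by at least $|y|/2$ and the other takes a prescribed value. By Hoeffding's inequality, this has probability at most $Cm^{-1/2}e^{-y^2/(Cm)}$. Hence $K_n(v)\le Ce^{-|v|}$.

Next,
$$\int K_n(v)H(x+h_nv)\,dv=h_n^d(\beta+o(1)).\tag{4}$$
At the edge this follows from (A3) and the moments of $P$. Inside, $Z_m$ is a probability density with mean $x+(1/2-x)/m$, so
$$\int vK_n(v)\,dv=h_n\frac{1/2-x}{x(1-x)}.$$
Moreover, $h^{-2}(H(x+hv)-H_1hv)$ tends to $H_2v^2$ and is bounded by $Cv^2$ in absolute value. This gives (4).

Now apply Lemma A.1 to $K_n$ and to $K_n-K$, and use $\sqrt{N_n}\,h_n^d\to\sqrt c$. ∎

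### A.2. Proof of Theorem 4.1

#### A.2.1. Choice of the functions

Let $\Pi$ be the projection onto a minimizing subspace in (1), and put
$$G^*(z,v)=\|K\|\,z^{b/2}(\Pi\kappa_z)(z^bv).$$
Since $K(v)=\|K\|z^{b/2}\kappa_z(z^bv)$, we have
$$\iint(G^*-K)^2=\|K\|^2\mathcal E_q,\qquad \iint (G^*)^2=\|K\|^2(1-\mathcal E_q).$$
The function $G^*$ is a sum of $q$ terms $g(z)z^{b/2}\phi(z^bv)$. The $L^2$ norm of such a term is the product of the norms of $g$ and $\phi$. So $G^*$ can be approximated in $L^2$ by functions
$$G(z,v)=\sum_{l=1}^qg_l(z)\phi_l(z^bv),$$
with $g_l$ and $\phi_l$ as in Section 4. A small change of $g_1$ ensures that $I_0=\int g_1z^{-b}dz$ and $I_d=\int g_1z^{-(d+1)b}dz$ are both nonzero.

The moments of orders $0,\dots,d$ of each $\phi_l$ can be prescribed at arbitrarily small $L^2$ cost. Indeed, take continuous, compactly supported $\psi_k$ with $\int v^{k'}\psi_k=\mathbb 1_{\{k=k'\}}$ for $0\le k,k'\le d$. The function $R^{-k-1}\psi_k(v/R)$ has the same moments, and its norm tends to zero as $R\to\infty$.

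We set all these moments to zero, except
$$\int\phi_1=\frac1{I_0},\qquad \int v^d\phi_1=\frac1{I_d}\int v^dK.$$
Then $\iint G=1$. We take $G$ so close to $G^*$ that
$$\upsilon=\|K\|^{-2}\iint G^2,\qquad e=\|K\|^{-2}\iint(G-K)^2$$
satisfy the inequalities of the theorem.

Put $\alpha=0$ at the edge and $\alpha=\frac{I_0}{I_d}\frac{1/2-x}{x(1-x)}$ inside. By (A3), as $h\to0$,
$$\begin{aligned}\mathbb E\Big[\phi_l\Big(\frac{X-x}h-\alpha h\Big)(Y-r(x))\Big]&=h\int\phi_l(v)H(x+hv+\alpha h^2)\,dv\\&=h^{d+1}\Big(\frac\beta{I_d}\mathbb 1_{\{l=1\}}+o(1)\Big).\end{aligned}\tag{5}$$

#### A.2.2. The number of states

Write $L=L(n)$. At time $n$ there are at most $CL$ records, and $N_t\asymp N_n$ for each.

The oldest stored pilot has $O(L\sqrt{N_n})$ possible values. A cold start erases the memory, so each later pilot has $O(L^7)$ values given its predecessor. Each recorded $A_{t,l}$ has $O(L^{10})$ values, and each $B_{t,l}$ has $O(L^{18})$.

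The working variables are counted as follows.

- In Step 2 after a cold start, $y_k$ has $O(LN_n)$ values and nothing else is stored.
- In Step 2 otherwise, $y_k$ has $O(L^7\sqrt{N_n})$ values given the preceding pilot. That pilot is still stored, because $z_0\le1/4$.
- In Step 3, each of the $q$ running sums $A_{t,l}$ has $O(L^{12}\sqrt{N_n})$ values.

As $q\ge1$, there are at most $L^{CL}N_n^{(q+1)/2}$ states, where $C$ does not depend on the sequence $L(\cdot)$.

Choose $t_0$ large and $L(n)\to\infty$ so slowly that, for $n\ge t_0$,
$$L(n)^{CL(n)}N_n^{(q+1)/2}\le W_n,\qquad L(n)\le\log\log n,\qquad L(2n)\le L(n)+1.$$
Before $t_0$ the algorithm is idle.

#### A.2.3. The pilots

Consider an epoch with $t$ large. Put
$$\pi_t=\mathbb E\,K_t(v_{t,1})=h(f(x)+o(1)),\qquad \bar r=\mathbb E[K_t(v_{t,1})Y_1]/\pi_t.$$
By (4), $\bar r=r(x)+O(N^{-1/2})$.

Condition on the past and on Step 1, and suppose that $\bar r\in J$. The projection cannot increase the distance to $\bar r$. By (2), the numbers $u_k=\mathbb E(y_k-\bar r)^2$ therefore satisfy
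$$u_k\le\Big(1-\frac{2L\pi_t}{kh}\Big)u_{k-1}+\frac{CL^4}{k^2h}+\frac{CL^2}{kN}\le\Big(1-\frac2k\Big)u_{k-1}+\frac{CL^4}{k^2h}.$$
Here we used $L\pi_t\ge h$ and $kh\le N$. Multiplying by $k(k-1)$ and summing gives $u_k\le CL^4/(kh)$ for $k\ge2$. The last iterate thus has mean squared error at most $CL^6/N$.

Call the epoch *good* if $|\vartheta_t-r(x)|\le L^6N^{-1/2}$. When $\bar r\in J$, it fails to be good with conditional probability at most $CL^{-6}$. For large $t$, we have $\bar r\in J$ after a cold start and also after a good epoch.

Let $p_j$ be the probability that the $j$th epoch is not good, and let $L_j$ be its value of $L$. Then
$$p_j\le(1-L_j^{-2})p_{j-1}+CL_j^{-6}.$$
An epoch at most doubles the time, so $L_j=O(\log j)$ and $\sum L_j^{-2}=\infty$. It follows that $p_j\to0$.

Only $O(L(n))$ epochs meet $[z_0n,n]$, and $L\asymp L(n)$ in each. By a union bound, with probability tending to one, all of them are good and none has a cold start.

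#### A.2.4. The sums

Condition on a good pilot, and first consider the sums without skipping.

By (2) and (5), the increments of $A_{t,l}$ have mean $O(hL^6N^{-1/2})$ and second moment $O(h)$. They are independent and there are at most $t$ of them. By Doob's inequality, the largest absolute partial sum has expectation at most $CL^6\sqrt N$. For $B_{t,l}$, (2) gives the bound $CN$. Hence the probability that some increment is skipped in this epoch is $O(L^{-2})$.

By (2), the accumulated rounding errors of $A_{t,l}$ and $B_{t,l}$ have standard deviations $O(L^{-2}\sqrt N)$ and $O(L^{-8}N)$. Including the rounding in Step 4, we obtain
$$\mathbb E\Big|A_{t,l}+(\vartheta_t-r(x))B_{t,l}-\sum_i\phi_l(v_{t,i}-\alpha h)(Y_i-r(x))\Big|\le CL^{-2}\sqrt N.$$
Summing these bounds over $O(L(n))$ epochs gives
$$r_n-r(x)=\frac{\sum_iG_{n,i}(Y_i-r(x))+o_{\mathbb P}(\sqrt{N_n})}{\sum_iG_{n,i}+o_{\mathbb P}(N_n)}.$$
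Here
$$G_n(i/n,v)=\sum_lg_l(t/n)\,\phi_l(vh_n/h_t-\alpha h_t)$$
if $i$ belongs to Step 3 of a completed epoch with $t\ge z_0n$, and $G_n(i/n,v)=0$ otherwise.

The omitted indices in $[z_0n,n]$ number $O(n/L(n))$. So $G_n\to G$ in measure, and the $G_n$ are uniformly bounded with a common compact support. By (5), the mean of $N_n^{-1/2}\sum_iG_{n,i}(Y_i-r(x))$ tends to
$$\sqrt c\,\frac\beta{I_d}\int_0^1g_1(z)z^{-(d+1)b}\,dz=\sqrt c\,\beta.$$
Lemma A.1 now yields
$$\sqrt{N_n}\,(r_n-r(x))=\mu+\frac1{f(x)\sqrt{N_n}}\sum_iG_{n,i}\varepsilon_i+o_{\mathbb P}(1).$$
Combine this with Proposition 3.1, and apply Lemma A.1(2) to linear combinations of $G_n$ and $K$. ∎

### A.3. A martingale inequality

The next lemma shows that a bounded martingale with few possible values cannot keep making small steps in every direction. Measuring a convex function by the volume under its Legendre transform is the idea behind the parabolic maximum principle [9, 17].

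**Lemma A.2.** *Let $(M_i,\mathcal F_i)_{0\le i\le n}$ be a martingale in the closed unit ball of $\mathbb R^p$. Let $\mathcal A_1,\dots,\mathcal A_n$ be nonrandom finite subsets of the ball, and put*
$$w_i=\min_{|u|=1}\mathbb E\big[\,|u\cdot(M_i-M_{i-1})|\ \big|\,\mathcal F_{i-1}\big].$$
*Then, for all $\tau,\delta>0$,*
$$\sum_{i=1}^n\mathbb E\Big[\mathbb 1_{\{M_{i-1}\in\mathcal A_i\}}\min\Big(\tau,\frac{\delta w_i}2\Big)\Big]\le C_p\Big(\tau\delta^p\sum_{i=1}^n\#\mathcal A_i\Big)^{1/(p+1)}.$$

*Proof.* Consider functions $\Phi$ on $\mathbb R^p$ that are the maximum of $2|g|$ and finitely many affine functions with slopes in the unit ball. For $|y|\le1$, put
$$\Phi^*(y)=\max_g\,(g\cdot y-\Phi(g)).$$
This function is finite and convex.

We first define an operation at a point $y$ of the ball. For $t\ge0$, the sets
$$\Omega_t=\{g:\ g\cdot y-\Phi(g)\ge\Phi^*(y)-t\}$$
are compact and increasing, and their volume is right-continuous in $t$. Put
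$$t_*=\tau\wedge\inf\{t\ge0:\operatorname{vol}\Omega_t\ge\delta^p\},\qquad \widetilde\Phi(g)=\max\{\Phi(g),\ g\cdot y-\Phi^*(y)+t_*\}.$$
Then $\widetilde\Phi^*\le\Phi^*$, $\widetilde\Phi^*(y)\le\Phi^*(y)-t_*$, and
$$\int(\widetilde\Phi-\Phi)=\int_0^{t_*}\operatorname{vol}\Omega_t\,dt\le\tau\delta^p.\tag{6}$$

We claim that every centred random vector $\Delta$ with $|y+\Delta|\le1$ satisfies
$$\mathbb E\,\Phi^*(y+\Delta)\ge\widetilde\Phi^*(y)+\min\Big(\tau,\ \frac\delta2\min_{|u|=1}\mathbb E|u\cdot\Delta|\Big).\tag{7}$$
If $t_*=\tau$, this follows from Jensen's inequality. Otherwise $\operatorname{vol}\Omega_{t_*}\ge\delta^p$, so $\Omega_{t_*}$ contains points $g,g'$ with $|g-g'|\ge\delta$. In that case
$$\Phi^*(y+\Delta)\ge\Phi^*(y)-t_*+\max(g\cdot\Delta,\ g'\cdot\Delta).$$
The last term has expectation $\frac12\mathbb E|(g-g')\cdot\Delta|$, which proves (7).

Now start from $\Phi_n(g)=2|g|$. Obtain $\Phi_{i-1}$ from $\Phi_i$ by applying the operation successively at all points of $\mathcal A_i$. Every intermediate transform lies between $\Phi_{i-1}^*$ and $\Phi_i^*$. Using (7) on $\mathcal A_i$ and Jensen's inequality elsewhere, we get
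$$\mathbb E[\Phi_i^*(M_i)|\mathcal F_{i-1}]\ge\Phi_{i-1}^*(M_{i-1})+\mathbb 1_{\{M_{i-1}\in\mathcal A_i\}}\min(\tau,\delta w_i/2).$$
On the ball, $\Phi_n^*=0$ and $\Phi_0^*\ge-\Phi_0(0)$. The sum in the lemma is therefore at most $\Phi_0(0)$.

Finally, $\Phi_0(g)\ge\Phi_0(0)-|g|$ by the form of $\Phi_0$. Hence, by (6),
$$\int(\Phi_0(0)-3|g|)_+\,dg\le\int(\Phi_0-\Phi_n)\le\tau\delta^p\sum_i\#\mathcal A_i.$$
The left side is a positive constant times $\Phi_0(0)^{p+1}$. ∎

### A.4. Proofs of Theorem 4.2 and Corollary 5.1

Let $\theta$ be uniform on $[0,1]$ and independent of all other variables, and give the estimators the responses $Y_i+\theta$. Put
$$\zeta_n=\frac{\sum_{i\le n}K(v_{n,i})\varepsilon_i}{\sigma(x)\|K\|\sqrt{f(x)N_n}}.$$

**Lemma A.3.** *Suppose that $W_n=o(N_n^{(q+2)/2})$ and that $\sqrt{N_n}(r_n-r(x)-\theta)$ is tight. For any measurable functions $T_n$ of $(s_n,\theta)$,*
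$$\lim_{A\to\infty}\limsup_n\mathbb E[A\wedge(T_n-\zeta_n)^2]\ge\mathcal E_q.$$

For Theorem 4.2 we may assume that $D(r_\cdot)<\infty$. Tightness then follows from Markov's inequality and Proposition 3.1. Take
$$T_n=V^{-1/2}\big(\sqrt{N_n}(r_n-r(x)-\theta)-\mu\big).$$
Then $T_n-\zeta_n=\sqrt{N_n/V}\,(r_n-\widehat r_n)+o_{\mathbb P}(1)$, and the theorem follows.

For Corollary 5.1, take the affine function of $\sqrt{N_n}(r_n-r(x)-\theta)$ that best predicts $\zeta_n$ in the limit. Its limiting mean squared error is one minus the squared correlation.

It remains to prove Lemma A.3.

#### A.4.1. Reductions

By Lemma A.1(2), the variables $\zeta_n^2$ are uniformly integrable. If $\chi$ denotes projection onto $[-A,A]$, then
$$\|\chi(T_n)-\zeta_n\|_2\le\big(\mathbb E[4A^2\wedge(T_n-\zeta_n)^2]\big)^{1/2}+\|\chi(\zeta_n)-\zeta_n\|_2.$$
It therefore suffices to show that $\limsup_n\mathbb E(T_n-\zeta_n)^2\ge\mathcal E_q$ when $|T_n|\le A$.

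Choose $a_n\to\infty$ with $a_nW_n=o(N_n^{(q+2)/2})$, and let
$$\mathcal S_n(\theta)=\{s:\ |O_n(s)-r(x)-\theta|\le a_nN_n^{-1/2}\}.$$
A given state belongs to this set with probability at most $2a_nN_n^{-1/2}$. Together with tightness, this gives
$$\mathbb E\,\#\mathcal S_n(\theta)=o(N_n^{(q+1)/2}),\qquad \mathbb P(s_n\notin\mathcal S_n(\theta))\to0.\tag{8}$$

#### A.4.2. Decomposition into blocks

Fix $\gamma\in(0,1)$ and an integer $\ell$. Put $n_k=\lfloor n\gamma^{-k}\rfloor$ for $0\le k\le\ell$, and let $\mathcal I_j=\{n_{j-1}+1,\dots,n_j\}$. Write $\zeta_{n_k}=\sum_{i\le n_k}\xi_{i,k}$ according to its definition.

Let $\mathcal F_i$ be generated by $\theta$ and the first $i$ triples $(X,Y,U)$, and put $M_{i,k}=\mathbb E[T_{n_k}|\mathcal F_i]$. For $i\le n_k$, the Markov property shows that $M_{i,k}$ is a function of $(s_i,\theta)$ bounded by $A$.

In block $\mathcal I_j$, let $M_i$, $\Delta_i=M_i-M_{i-1}$ and $\xi_i$ be the vectors with coordinates $k=j,\dots,\ell$. Orthogonality of martingale increments gives
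$$\sum_{k=1}^\ell\mathbb E(T_{n_k}-\zeta_{n_k})^2\ge\sum_{j=1}^\ell\sum_{i\in\mathcal I_j}\mathbb E|\Delta_i-\xi_i|^2.\tag{9}$$

Within a block, the $\xi_i$ are centred and identically distributed, and each is independent of $\mathcal F_{i-1}$. By (A1), (A2) and a change of variables, $\#\mathcal I_j\cdot\operatorname{Cov}\xi_i$ converges to the Gram matrix $\Gamma_j$ of the vectors
$$\sqrt{(1-\gamma)\gamma^l}\ \kappa_{\gamma^l},\qquad 0\le l\le\ell-j.$$

For a positive semidefinite matrix, let $\operatorname{tail}_q$ be the sum of all but its $q$ largest eigenvalues. We shall prove that
$$\liminf_n\sum_{i\in\mathcal I_j}\mathbb E|\Delta_i-\xi_i|^2\ge\operatorname{tail}_q\Gamma_j.\tag{10}$$
This is trivial unless the vectors have at least $q+1$ coordinates.

Put $C_i=\mathbb E[\Delta_i\xi_i^{\mathsf T}|\mathcal F_{i-1}]$, and let $\varsigma(\cdot)$ denote the $(q+1)$st largest singular value. Let $Q_i$ be the projection onto the orthogonal complement of the first $q$ left singular vectors of $C_i$. Applying $Q_i$ to $\Delta_i-\xi_i$ and expanding the square gives
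$$\mathbb E\big[|\Delta_i-\xi_i|^2\big|\mathcal F_{i-1}\big]\ge\operatorname{tr}(Q_i\operatorname{Cov}\xi_i)-2\operatorname{tr}(Q_iC_i)\ge\operatorname{tail}_q(\operatorname{Cov}\xi_i)-2\ell\,\varsigma(C_i).$$
So (10) follows from
$$\sum_{i\in\mathcal I_j}\mathbb E\,\varsigma(C_i)\to0.\tag{11}$$

#### A.4.3. Proof of (11)

All sums here run over $\mathcal I_j$. For $R\ge1$, define $C_i'$ like $C_i$, with $\xi_i\mathbb 1_{\{|\varepsilon_i|\le R\}}$ in place of $\xi_i$. By the boundedness of $M_i$ and by (A2),
$$\sum_i\mathbb E|\Delta_i|^2\le C,\qquad \mathbb E|\xi_i|^2\le\frac Cn,\qquad \mathbb E\big[|\xi_i|^2\mathbb 1_{\{|\varepsilon_i|>R\}}\big]\le\frac C{nR}.$$
The Cauchy–Schwarz inequality gives, in operator norm,
$$\sum_i\mathbb E\|C_i-C_i'\|\le CR^{-1/2},\qquad n\sum_i\mathbb E\|C_i'\|^2\le C.\tag{12}$$

Some set $\mathcal J$ of $q+1$ rows of $C_i'$ forms a matrix whose least singular value is at least $2^{-\ell/2}\varsigma(C_i')$. To see this, apply the Cauchy–Binet formula to the matrix of the first $q+1$ left singular vectors. One of its square row-submatrices has determinant at least $2^{-\ell/2}$ in absolute value. The singular values of that submatrix are at most one, so each is at least $2^{-\ell/2}$. Its rows give the required set $\mathcal J$.

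The truncated $\xi_i$ has length at most $CRN_n^{-1/2}$. Consequently,
$$\varsigma(C_i')\le CRN_n^{-1/2}\max_{\#\mathcal J=q+1}w_{i,\mathcal J},\qquad w_{i,\mathcal J}=\min_{|u|=1}\mathbb E\big[|u\cdot\Delta_{i,\mathcal J}|\,\big|\mathcal F_{i-1}\big].$$

Given $\theta$, apply Lemma A.2 on the block to the martingale $M_{i,\mathcal J}/(A\sqrt{q+1})$. Take $p=q+1$, $\tau=1/n$ and $\delta=N_n^{-1/2}$. Let $\mathcal A_i$ be the set of values that this martingale takes at time $i-1$ on the states in $\mathcal S_{i-1}(\theta)$. Averaging over $\theta$ with Jensen's inequality, we find
$$\begin{aligned}\sum_i\mathbb E\min\big(n^{-1},N_n^{-1/2}w_{i,\mathcal J}\big)\le{}&C\Big(\frac1n\sum_i\frac{\mathbb E\,\#\mathcal S_{i-1}(\theta)}{N_n^{(q+1)/2}}\Big)^{1/(q+2)}\\&+\frac1n\sum_i\mathbb P\big(s_{i-1}\notin\mathcal S_{i-1}(\theta)\big).\end{aligned}$$
The right side tends to zero by (8). Hence $\sum_i\mathbb E\min(n^{-1},\varsigma(C_i'))\to0$ for every fixed $R$.

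For $y\ge0$ we have $y\le R\min(n^{-1},y)+ny^2/R$. With (12), this gives
$$\limsup_n\sum_i\mathbb E\,\varsigma(C_i)\le C(R^{-1}+R^{-1/2}).$$
Letting $R\to\infty$ proves (11), and hence (10).

#### A.4.4. End of the proof

As in (1),
$$\operatorname{tail}_q\Gamma_j=\min_{\dim F\le q}\sum_{l=0}^{\ell-j}(1-\gamma)\gamma^l\operatorname{dist}^2(\kappa_{\gamma^l},F).\tag{13}$$
The weight $(1-\gamma)\gamma^l$ is the length of $(\gamma^{l+1},\gamma^l]$. On this interval,
$$\|\kappa_z-\kappa_{\gamma^l}\|\le\omega_\gamma:=\sqrt{2-2\rho(\gamma,1)}.$$
Therefore $\operatorname{tail}_q\Gamma_j\ge\mathcal E_q-\gamma^{\ell-j+1}-2\omega_\gamma$. By (9) and (10),
$$\limsup_n\mathbb E(T_n-\zeta_n)^2\ge\mathcal E_q-\frac1{\ell(1-\gamma)}-2\omega_\gamma.$$
Let $\ell\to\infty$ and then $\gamma\to1$. ∎

### A.5. Proof of Proposition 4.1

Here $\rho(z,z')=\cosh^{-1/2}(b\log(z/z'))$ and $2b=a$. Euler's beta integral and Fourier inversion give
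$$\rho(z,z')=\int_{\mathbb R}(z/z')^{\mathrm i\xi}S(\xi)\,d\xi,$$
where $S$ is the probability density proportional to $|\Gamma(1/4+\mathrm i\xi/a)|^2$. By Stirling's formula,
$$\log S(\xi)=-\pi|\xi|/a+O(\log(2+|\xi|)).\tag{14}$$
Let $q\ge1$ and $R=\sqrt{2aq}$.

*Upper bound.* We use the Müntz distance formula [1]. For distinct exponents with real parts greater than $-1/2$, the squared distance in $L^2(0,1)$ from $z^w$ to the span of the $z^{w_j}$ is
$$\frac1{1+2\operatorname{Re}w}\prod_j\Big|\frac{w-w_j}{w+\bar w_j+1}\Big|^2.$$
Take $w_j=1+\mathrm i\xi_j$ for $1\le j\le q$. The trace of the operator $\rho$ on the orthogonal complement of their span is at least $\mathcal E_q$. Thus
$$\mathcal E_q\le\int S(\xi)\exp\Big(-\sum_jU(\xi-\xi_j)\Big)d\xi,\qquad U(t)=\log\frac{4+t^2}{1+t^2}.$$
The function $U$ has integral $2\pi$ and bounded variation, and $0\le U(t)\le3/(1+t^2)$.

The function $\nu(\xi)=(R-|\xi|)_+/(2a)$ has integral $q$. Divide $[-R,R]$ into $q$ intervals of $\nu$-mass one, and let the $\xi_j$ be their midpoints. Then $\sum_jU(\xi-\xi_j)$ differs from $U*\nu(\xi)$ by at most the total variation of $U$. Also,
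$$|U*\nu-2\pi\nu|\le\frac1{2a}\int U(t)\min(|t|,R)\,dt=O(\log R).$$
With (14), this gives $\mathcal E_q\le R^Ce^{-\pi R/a}$ for large $q$.

*Lower bound.* Take $\gamma=e^{-\pi/R}$ and $\ell\ge q$, and let $\Gamma_j$ be as in A.4.2. For every subspace $F$,
$$\int_0^1\operatorname{dist}^2(\kappa_z,F)\,dz=\int_\gamma^1\sum_{l\ge0}\gamma^l\operatorname{dist}^2(\kappa_{y\gamma^l},F)\,dy.$$
The Gram matrix of $(\kappa_{y\gamma^l})_l$ does not depend on $y$. By (13), it follows that $\operatorname{tail}_q\Gamma_j\le\mathcal E_q$.

Let $\mathbf R=(\rho(\gamma^k,\gamma^{k'}))_{1\le k,k'\le\ell}$, and let $D_j$ be diagonal with entries $\sqrt{(1-\gamma)\gamma^{k-j}}\,\mathbb 1_{\{k\ge j\}}$. Then $D_j\mathbf RD_j$ is $\Gamma_j$ bordered by zeros. Let $\Pi_j$ be the projection onto its first $q$ eigenvectors, and put
$$\Sigma_j=I-\sum_{l>j}D_l\Pi_lD_l,\qquad 0\le j\le\ell.$$
Since $\sum_jD_j^2=\operatorname{diag}(1-\gamma^k)$, we have
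$$\operatorname{tr}(\mathbf R\Sigma_0)=\sum_{k=1}^\ell\gamma^k+\sum_{j=1}^\ell\operatorname{tail}_q\Gamma_j\le\frac1{1-\gamma}+\ell\,\mathcal E_q.$$
Moreover,
$$\Sigma_{j-1}\ge\operatorname{diag}\big(\gamma^{(k-j+1)_+}\big)\ge\frac\gamma{1-\gamma}D_j^2.$$
So $\Sigma_{j-1}$ is positive definite, and
$$\frac{\det\Sigma_j}{\det\Sigma_{j-1}}=\det\big(I+\Pi_jD_j\Sigma_{j-1}^{-1}D_j\Pi_j\big)\le\gamma^{-q}.$$
As $\Sigma_\ell=I$, we get $\det\Sigma_0\ge\gamma^{q\ell}$. The arithmetic–geometric mean inequality then gives
$$\ell^{-1}\operatorname{tr}(\mathbf R\Sigma_0)\ge\gamma^q(\det\mathbf R)^{1/\ell}.$$

The matrix $\mathbf R$ is Toeplitz, and its symbol is at least $2R\,S(R\omega/\pi)$ for $|\omega|\le\pi$. By Szegő's theorem [6], $(\det\mathbf R)^{1/\ell}$ converges to the geometric mean of the symbol. Letting $\ell\to\infty$ and using (14), we obtain
$$\mathcal E_q\ge2R\exp\Big(-\frac{\pi q}R+\frac1{2R}\int_{-R}^R\log S\Big)=\exp\Big(-\frac{\pi R}a+O(\log(2+R))\Big).\qquad∎$$

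### A.6. Proof of Proposition 4.2

Here $b=a$. With $z=e^{-s}$, the eigenvalue equation reads
$$\lambda g(s)=\int_0^\infty e^{-a|s-s'|/2}e^{-s'}g(s')\,ds'.$$
For $\lambda>0$, an eigenfunction is bounded and satisfies
$$g''-\frac{a^2}4g=-\frac a\lambda e^{-s}g,\qquad g'(0)=\frac a2g(0).$$
Conversely, every bounded solution of this problem satisfies the integral equation. Indeed, the difference of the two sides is a bounded solution of $u''=a^2u/4$ with $u'(0)=au(0)/2$, so it vanishes.

The substitution $y=2\sqrt{a/\lambda}\,e^{-s/2}$ gives Bessel's equation of order $a$. Its solutions that are bounded at zero are the multiples of $J_a$. Since $yJ_a'(y)+aJ_a(y)=yJ_{a-1}(y)$, the boundary condition becomes $J_{a-1}(2\sqrt{a/\lambda})=0$.

Hence the positive eigenvalues are simple and equal to $4a/j_k^2$. The asymptotic formula follows from $j_k\sim\pi k$. ∎
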